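# Local Discovery by Screening: Valid Adjustment Sets with an Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment requires a *valid adjustment set* (VAS), which must often be learned from independence tests. Local discovery by partitioning (LDP) attempts this with $O(p^2)$ tests on $p$ covariates. However, it requires both an instrument and a separate predictor of the outcome, and its guarantee is conditional on passing an internal check. We propose *local discovery by screening* (LDS), which requires neither variable and is sound under arbitrary latent confounding. LDS is guaranteed to return a VAS after $O(dp^2+p^{k+1})$ tests, where $d$ is a screening depth and $k$ counts covariates that open hidden M-structures. We prove that this bound is optimal for every fixed $k$, even among randomized procedures. We also determine how far the graphical conditions can be relaxed. Without hidden variables, every condition on the causes of the exposure that ignores how many copies of each cause exist has complexity either $O(p^3)$ or $2^{\Omega(p)}$. An explicit graphical criterion separates the two cases, and LDS solves all of the tractable ones.

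## 1 Introduction

An adjustment set must block confounding paths while leaving out the effects of the exposure. When the causal graph is unknown, constraint-based methods can select such a set without parametric assumptions. Sound and complete methods now exist even with hidden and post-treatment variables (Liu et al., 2026), but they search over subsets of a Markov blanket. This search is prohibitive when the exposure has many causes or effects.

Maasch et al. (2024) showed that graphical conditions can take the place of sparsity. Their algorithm, LDP, performs quadratically many tests on graphs of any density. Its main guarantee (their Theorem 4.5) assumes an instrument and a predictor of the outcome that is independent of the exposure. It asserts that the output is valid *if* a final test is passed. They ask for efficient methods that depend on neither auxiliary variable.

To answer this question, we propose *local discovery by screening* (LDS). LDS grows a set of variables that provably do not descend from the exposure, using each round's set as the conditioning set for the next. It then verifies an adjustment set within it.

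**Contributions** We strengthen the guarantee of LDP and prove that the new guarantee is tight.

- *Weaker conditions:* LDS is sound on every graph, with any number of hidden variables. It provably returns a VAS on a class that requires neither auxiliary variable, and whenever LDP passes its test non-vacuously (Theorem 4.1).
- *Optimal test count:* The bound $O(dp^2+p^{k+1})$ has a matching lower bound (Theorem 6.1). It is quadratic for $d=1$ and $k\le 1$.
- *A sharp boundary:* Without hidden variables, two graphical conditions characterize the families of exposure ancestries, closed under copying of variables, that admit polynomial-time VAS discovery (Theorem 6.3).

**Organization** Section 2 gives preliminaries and Section 3 introduces screened sets and gates. Section 4 presents LDS, and Section 5 compares it with prior methods. Section 6 states the lower bounds and Section 7 discusses limitations. Proofs are in the appendices.

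## 2 Preliminaries

Let $\mathcal G$ be a causal DAG with observed nodes $\mathbf O=\{X,Y\}\cup\mathbf Z$, where $X$ is the exposure, $Y$ is the outcome, and $\mathbf Z$ contains $p$ covariates. All other nodes are hidden. We write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, ancestors and descendants. Each node is its own ancestor and descendant.

As in Maasch et al. (2024), we assume the Markov condition, faithfulness, $Y\notin\mathrm{An}(X)$, and an independence oracle. A *test* thus reports whether the $d$-separation $V\perp V'\mid\mathbf S$ holds for observed $V,V',\mathbf S$. By convention, $V$ and $V'$ are dropped from $\mathbf S$ if they occur in it, and no variable is independent of itself.

A covariate is *pretreatment* if it is not in $\mathrm{De}(X)$. A *VAS* is a set of pretreatment covariates that blocks every backdoor path from $X$ to $Y$. A procedure either returns a set or abstains. It is *sound* if, on every graph, it returns nothing but a VAS. A set of observed nodes is *closed* if it contains all observed ancestors of its members.

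We use two standard properties of $d$-separation (Pearl, 1988). *Composition* states that $\mathbf A\perp\mathbf B\mid\mathbf S$ and $\mathbf A\perp\mathbf C\mid\mathbf S$ imply $\mathbf A\perp\mathbf B\cup\mathbf C\mid\mathbf S$. *Weak union* states that the latter implies $\mathbf A\perp\mathbf B\mid\mathbf S\cup\mathbf C$. We also use the *moral graph*, the undirected graph in which each node and its parents are made a clique.

**Fact 2.1** (Lauritzen et al., 1990). *Let $V\neq V'$ lie outside $\mathbf S$, and let $\mathbf A=\mathrm{An}(\{V,V'\}\cup\mathbf S)$. Then $V\perp V'\mid\mathbf S$ if and only if $\mathbf S$ separates $V$ from $V'$ in the moral graph of the subgraph induced by $\mathbf A$.*

In particular, any walk from $V$ to $V'$ within $\mathbf A$ that has no non-collider in $\mathbf S$ implies dependence, since its colliders can be skipped in the moral graph. Every active path is such a walk. Endpoints count as neither colliders nor non-colliders.

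**Definition 2.2** (Certificate). Let $\mathbf S$ be a set of pretreatment covariates. Let $W$ be either $X$ or a pretreatment covariate outside $\mathbf S$. The pair $(W,\mathbf S)$ is a *certificate* if
$$W\not\perp X\mid\mathbf S\qquad\text{and}\qquad W\perp Y\mid\mathbf S\cup\{X\}.\tag{1}$$
For $W=X$, this says that $X\perp Y\mid\mathbf S$.

**Lemma 2.3** (Certificates are valid; after Entner et al., 2013). *If $(W,\mathbf S)$ is a certificate, then $\mathbf S$ is a VAS. If also $X\notin\mathrm{An}(Y)$, then $(X,\mathbf S)$ is a certificate.*

An *instrument* is a pretreatment covariate that is marginally dependent on $X$, and is marginally independent of $Y$ once the edges out of $X$ are deleted. Maasch et al. write $\mathbf Z_5$ for the instruments and $\mathbf Z_1$ for the confounders and their proxies. They write $\mathbf Z_4$ for the non-descendants of $Y$ that depend on $Y$ but not on $X$. Their conditions are:

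- **C1.** Some member of $\mathbf Z_4$ is observed.
- **C2.** Some instrument is observed, and each member of $\mathbf Z_1$ is marginally independent of an observed instrument.

Their *$\mathbf Z_5$ criterion* is the second half of (1), with $W$ labeled $\mathbf Z_5$ and $\mathbf S$ the set labeled $\mathbf Z_1$.

## 3 Screened Sets and Gates

A certificate can be used only after its variables are known to be pretreatment. We establish this in rounds.

**Definition 3.1** (Screened sets). Let $\mathbf N_0=\emptyset$ and
$$\mathbf N_{i+1}=\mathbf N_i\cup\{V\in\mathbf O:\ W\not\perp X\mid\mathbf N_i\text{ and }W\perp V\mid\mathbf N_i\text{ for some }W\in\mathbf O\}.$$
A certificate $(W,\mathbf S)$ has *depth at most $d$* if $\mathbf S\cup\{W\}\subseteq\mathbf N_d\cup\{X\}$.

**Lemma 3.2** (Screening is safe under latent confounding). *Every $\mathbf N_i$ is closed and contains no descendant of $X$.*

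*Intuition.* Given a closed set of non-descendants, an effect of $X$ inherits every dependence that $X$ has. One missing dependence therefore rules out descent.

A pretreatment variable can still be harmful, because conditioning on it may open an M-structure.

**Definition 3.3** (Type). Fix $d$ and let $\mathbf N=\mathbf N_d\setminus\{Y\}$. Call $W\in\mathbf N\cup\{X\}$ *relevant* if $W\not\perp X\mid\mathbf N$. An *M-collider* is a node that

1. lies outside $\mathrm{An}(\{X,Y\})$ and has a hidden parent, and
2. is a collider on a path from a relevant $W$ to $Y$ that is active given $(\mathbf N\cup\{X\})\setminus\{W\}$.

An *M-variable* is a member of $\mathbf N$ that descends from an M-collider. The graph has *type $(d,k)$* if it has a certificate of depth at most $d$ and at most $k$ M-variables.

There are no M-variables if there are no hidden nodes. There are also none if every pretreatment covariate is a cause of $X$ or $Y$, however many hidden confounders there are. The type places no bound on degrees, clique sizes, or the size of the adjustment set.

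When the causes of $X$ are observed, the reach of screening has an explicit description.

**Definition 3.4** (Core). Suppose that $\mathrm{An}(X)\subseteq\mathbf O$. An *exit* is a node of $\mathrm{An}(X)$ with a directed path to $Y$ that contains no other node of $\mathrm{An}(X)$. The *core* of $\mathcal G$ is the subgraph induced by $\mathrm{An}(X)$, together with a sink $Y$ whose parents are the exits.

An *expansion* of a core replaces each covariate by a nonempty *block* of copies, which form a complete DAG. Each edge is replaced by all edges between the corresponding copies. The nodes $X$ and $Y$ are not copied.

**Definition 3.5** (Gate). A node $\Gamma\in\mathrm{An}(V)$ is a *gate of $V$* if every edge that enters $\mathrm{De}(\Gamma)\cap\mathrm{An}(V)$ from outside starts at a parent of $\Gamma$.

Every node is a gate of itself. An ancestor of $V$ that does not descend from a gate $\Gamma$ is an ancestor of $\Gamma$, because its directed paths to $V$ pass through $\mathrm{Pa}(\Gamma)$. The gates of $X$ are therefore linearly ordered by ancestry. We call the earliest one the *first gate*. Within an observed $\mathrm{An}(X)$, screening eventually collects exactly the proper ancestors of the first gate (Lemma A.3).

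## 4 Local Discovery by Screening

> **Algorithm 1: LDS$(d,k)$**
>
> **Input:** $X$, $Y$, $\mathbf Z$, an independence test, and integers $d\ge1$ and $k\ge0$.
>
> *Step 1.* For $i=0,\dots,d-1$, test every pair in $\mathbf O$ given $\mathbf N_i$ and form $\mathbf N_{i+1}$. Set $\mathbf N=\mathbf N_d\setminus\{Y\}$.
>
> *Step 2.* For every $\mathbf D\subseteq\mathbf N$ with $|\mathbf D|\le k$ and every $W\in(\mathbf N\setminus\mathbf D)\cup\{X\}$, set $\mathbf S=\mathbf N\setminus(\mathbf D\cup\{W\})$. Return $\mathbf S$ if (1) holds.
>
> *Step 3.* Run LDP and let $\mathbf S$ be the set it labels $\mathbf Z_1$. Return $\mathbf S$ if (1) holds for some $W$ that it labels $\mathbf Z_5$.
>
> *Step 4.* Abstain.

**High-Level Overview** Step 1 replaces the pretreatment assumption with a proof that certain variables are pretreatment. Step 2 conditions on nearly all of them, and searches only over the few that must be left out. Step 3 is needed only for part (c) of Theorem 4.1.

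**Time Complexity** Step 1 uses at most $d\binom{p+2}{2}$ tests. Step 2 uses at most $2(p+1)\sum_{j\le k}\binom pj$, and Step 3 uses $O(p^2)$. For $d=1$ and $k=0$, all but $O(p)$ of the tests in Steps 1 and 2 are marginal.

### 4.1 Identifiability Conditions

**Sufficient Conditions for VAS Identification** Our main result assumes neither C1 nor C2 and allows any number of hidden nodes.

**Theorem 4.1** (LDS returns a VAS). *LDS$(d,k)$ performs $O(dp^2+p^{k+1})$ tests and has the following properties.*

- *(a) On every graph, any set that it returns is a VAS.*
- *(b) It returns a set on every graph of type $(d,k)$.*
- *(c) It returns a set whenever LDP passes the $\mathbf Z_5$ criterion with a variable that is dependent on $X$ given the set labeled $\mathbf Z_1$.*

For example, take $Q\to W\to X\to Y$, $Q\to Y$ and $X\leftarrow Q'\to Y$. Both $\mathbf Z_4$ and $\mathbf Z_5$ are empty, yet the graph has type $(1,0)$, with certificate $(W,\{Q,Q'\})$.

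**Remark 4.2** (The dependence requirement in (c) is necessary). The $\mathbf Z_5$ criterion can pass vacuously. Take the graph
$$W\to T\to T'\to X\to Y,\quad T\leftarrow Q\to Y,\quad X\leftarrow Q'\to Y,\quad W'\to X,\quad U\to Y,$$
and add a hidden common parent of $X$ and $Y$. Then C1 and C2 hold through $U$ and $W'$, and no VAS exists. In the published pseudocode of LDP, Step 5 selects $W$ and $T$. Step 6 labels $Q$ and $Q'$ as $\mathbf Z_1$ and passes on $W$ and $T$. If Step 7 examines $W$ first, it labels $W$ as $\mathbf Z_5$ and $T$ as $\mathbf Z_1$. The criterion then passes, because $\{T,Q\}$ separates $W$ from all other variables. Thus the original guarantee also needs the first half of (1).

**Sufficient Conditions for Quadratic Discovery** One instrument is enough for depth one.

**Theorem 4.3** (C1 is unnecessary). *Suppose that the empty set is not a VAS, and let $W$ be an instrument. If $W$ is marginally independent of every member of some VAS, then $\mathcal G$ has a certificate of depth one. This independence condition holds automatically when $\mathrm{An}(X)\subseteq\mathbf O$.*

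In this setting, LDS$(1,1)$ returns a VAS after $O(p^2)$ tests whenever there is at most one M-variable. This covers the failure reported in the latent-variable experiments of Maasch et al., namely a single M-collider with both parents hidden.

**Sufficient Conditions Without an Instrument** For a core with first gate $\Gamma$, consider the following conditions.

- **G1.** No exit other than $X$ descends from $\Gamma$.
- **G2.** Some member of $\mathrm{Pa}(\Gamma)\cup\{X\}$ is not an exit.

**Theorem 4.4** (Gate criterion). *Suppose that $\mathrm{An}(X)\subseteq\mathbf O$, and that the core of $\mathcal G$ is an expansion of a core with $h$ covariates that satisfies G1 and G2. Then $\mathcal G$ has a certificate of depth at most $h$.*

*Intuition.* By G1, all confounding leaves $\mathrm{An}(X)$ through variables that screening reaches. Condition G2 supplies a variable with which to verify this.

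The rest of $\mathcal G$ is arbitrary and may contain hidden nodes. When $\mathrm{An}(X)\subseteq\mathbf O$, the hypotheses of Theorem 4.3 imply G1 and G2 (Appendix A.3). All proofs for this section are in Appendix A.

## 5 Comparison to Prior Methods

**Global Causal Discovery** Polynomial bounds are known for graphs of bounded degree (Claassen et al., 2013). Under causal sufficiency, Franquesa Monés et al. (2026) use $p^{O(s)}$ tests, where $s$ is the size of the largest undirected clique in the essential graph. Both parameters grow without bound when a core is expanded, whereas the depth in Theorem 4.4 stays fixed.

Shiragur et al. (2024) learn a coarsened graph with $O(p^5)$ tests, also under causal sufficiency. The idea of growing an ancestrally closed conditioning set comes from their work. We show that a targeted version is safe under latent confounding, and that it solves the adjustment problem at optimal cost.

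**Automated Covariate Selection for Pretreatment $\mathbf Z$** Our certificates are those of Entner et al. (2013). Our screening test is their rule for detecting a null effect, applied to each covariate in place of $Y$. Related tests of non-ancestry appear in Textor et al. (2015) and Chen et al. (2021). Hartwig et al. (2024) apply (1) to a full covariate set. Li et al. (2025) confine the search for a certificate to Markov blankets, and Garcez Vicente et al. (2026) extend this approach to cyclic models. These selection methods take pretreatment status as given.

**Automated Covariate Selection for Arbitrary $\mathbf Z$** LDP is the closest method. Schubert et al. (2026), under causal sufficiency, and Liu et al. (2026), without it, give sound and complete local methods. These identify effects that LDS can miss, but Theorems 6.1 and 6.3 show that completeness forces exponentially many tests in the worst case.

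**Lower Bounds** Zhang et al. (2024) and Franquesa Monés et al. (2026) prove exponential bounds for verifying or learning an equivalence class. We borrow their device of hiding an independence inside a clique. Our bounds concern the weaker task of finding one adjustment set, and the exponential bound applies to *every* core that violates G1 or G2.

## 6 Optimality Results

We say that a class of graphs *requires $q$ tests* if no sound procedure returns a set in fewer than $q$ tests, with probability at least $1/2$, on every graph in the class. Procedures may be adaptive and randomized. Proofs are in Appendix B.

**Theorem 6.1** (The test count of LDS is optimal).

- *(a) For $1\le d\le(p-2)/8$, the graphs of type $(d,0)$ require $\frac{\ln2}{32}\,d(p-2)^2$ tests. This holds without hidden nodes and under C1, and for $d=1$ also under C2.*
- *(b) For $0\le k\le p-3$ and $d\ge1$, the graphs of type $(d,k)$ require $\frac12\binom{p-1}{k+1}$ tests, even under C1 and C2.*

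*Hence, for fixed $k$ and $1\le d\le(p-2)/8$, the optimal number of tests for type $(d,k)$ is $\Theta(dp^2+p^{k+1})$.*

Taking $k=\lfloor p/2\rfloor$ shows that C1 and C2 alone cannot guarantee polynomial-time success under latent confounding, even when a VAS is identifiable. Some restriction on M-structures is unavoidable.

We next ask whether G1 and G2 can be weakened. A condition on the core that does not count copies of variables defines a family closed under expansion.

**Lemma 6.2** (Every violation is hard). *Let a core with $h$ covariates violate G1 or G2, and let $m\ge1$. For every sound procedure and every $q$, there is a graph on which it returns a set within $q$ tests with probability at most $qh/\binom{2m}{m}$. This graph has no hidden nodes, satisfies C1, and has at most $(h+1)m+2$ covariates. Its core is the expansion of the given core with blocks of size $m$.*

**Theorem 6.3** (Polynomial or exponential). *Let $\mathfrak H$ be a family of cores closed under expansion. Consider all graphs without hidden nodes whose core lies in $\mathfrak H$.*

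- *(a) If every core in $\mathfrak H$ satisfies G1 and G2, then LDS$(p,0)$ returns a VAS on all of these graphs with $O(p^3)$ tests. If, in addition, $\mathfrak H$ consists of the expansions of finitely many cores, then $O(p^2)$ tests suffice.*
- *(b) Otherwise, these graphs require $2^{\Omega(p)}$ tests, even under C1.*

Thus G1 and G2 form the weakest condition of this kind under which any sound procedure can succeed in subexponential time.

**Remark 6.4** (The hard instances can be identifiable). Take the core with edges $Q\to V_1\to X$, $Q\to V_2\to X$, $V_1\to Y$ and $X\to Y$. Its first gate is $Q$, so G1 fails. In the graph constructed for Lemma 6.2, any copies of $V_1$ and $V_2$ are independent given the block of $Q$, and become dependent when $X$ is added. By Fact 2.1, they are pretreatment in every DAG with the same independences. A copy of $V_2$ and the block of $V_1$ then form a certificate in every such DAG. The difficulty lies entirely in finding it.

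## 7 Limitations and Future Work

Our results assume an oracle, and we report no experiments. The conditioning sets of LDS can be as large as the screened set, so its finite-sample behavior needs separate study.

LDS is not complete. In particular, a gate with few copies can sometimes be passed by searching over small conditioning sets, which LDS does not attempt. Theorems 4.1, 4.3 and 6.1 allow hidden causes of the exposure, but the dichotomy of Theorem 6.3 does not. Extending it to such cores remains open.

## References

- W. Chen, M. Drton, and A. Shojaie (2021). Definite non-ancestral relations and structure learning. arXiv:2105.10350.
- T. Claassen, J. Mooij, and T. Heskes (2013). Learning sparse causal models is not NP-hard. *UAI*.
- D. Entner, P. Hoyer, and P. Spirtes (2013). Data-driven covariate selection for nonparametric estimation of causal effects. *AISTATS*.
- M. Franquesa Monés, J. Zhang, and C. Uhler (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
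- A. L. Garcez Vicente, G. van Seeventer, and S. Salehkaleybar (2026). Data-driven and cycle-agnostic covariate selection for nonparametric causal effect estimation. arXiv:2605.06385.
- F. P. Hartwig, K. Tilling, and G. Davey Smith (2024). Empirically assessing the plausibility of unconfoundedness in observational studies. arXiv:2402.10156.
- S. Lauritzen, A. P. Dawid, B. Larsen, and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20.
- Z. Li, X. Guo, F. Xie, Y. Zeng, H. Zhang, and Z. Geng (2025). Local learning for covariate selection in nonparametric causal effect estimation with latent variables. *NeurIPS*.
- Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang, and K. Zhang (2026). Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548.
- J. Maasch, W. Pan, S. Gupta, V. Kuleshov, K. Gan, and F. Wang (2024). Local discovery by partitioning: Polynomial-time causal discovery around exposure-outcome pairs. *UAI*. arXiv:2310.17816.
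- J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.
- M. Schubert, T. Claassen, and S. Magliacane (2026). Local causal discovery for statistically efficient causal inference. *AISTATS*. arXiv:2510.14582.
- K. Shiragur, J. Zhang, and C. Uhler (2024). Causal discovery with fewer conditional independence tests. *ICML*.
- J. Textor, A. Idelberger, and M. Liśkiewicz (2015). Learning from pairwise marginal independencies. *UAI*.
- Jiji Zhang (2008). Causal reasoning with ancestral graphs. *JMLR* 9.
- Jiaqi Zhang, K. Shiragur, and C. Uhler (2024). Membership testing in Markov equivalence classes via independence queries. *AISTATS*.

## Appendix A: Proofs of Correctness

### A.1 Certificates and Screening

*Proof of Lemma 2.3.* A path that starts with an edge out of $X$ and is active given $\mathbf S$ must be directed. Otherwise, its first collider would be a descendant of $X$ and an ancestor of $\mathbf S$.

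If $W=X$, then $\mathbf S$ blocks all paths from $X$ to $Y$. If $W\ne X$, take a path from $W$ to $X$ that is active given $\mathbf S$. Since $W$ is pretreatment, this path points into $X$. Appending a backdoor path that is active given $\mathbf S$ would give a walk from $W$ to $Y$ on which $X$ occurs only as a collider. By Fact 2.1, this contradicts (1). Hence $\mathbf S$ is a VAS.

If $X\notin\mathrm{An}(Y)$, the first observation shows that paths to $Y$ starting with an edge out of $X$ are blocked as well. Thus $X\perp Y\mid\mathbf S$. ∎

*Proof of Lemma 3.2.* Suppose that the claim holds for $\mathbf N_i$. Let $V\in\mathbf O\setminus\mathbf N_i$ have an observed descendant $V'$. For every $W\in\mathbf O$,
$$W\not\perp V\mid\mathbf N_i\ \Longrightarrow\ W\not\perp V'\mid\mathbf N_i.\tag{2}$$
This is trivial if $W=V'$. Otherwise, follow an active path from $W$ to $V$ (trivial if $W=V$) by a directed path to $V'$. The directed path avoids $\mathbf N_i$ by closedness, so Fact 2.1 applies.

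Taking $V=X$ in (2) shows that no descendant of $X$ enters $\mathbf N_{i+1}$. By the contrapositive of (2), any $W$ that admits $V'$ also admits its observed ancestors outside $\mathbf N_i$. Thus $\mathbf N_{i+1}$ is closed. ∎

### A.2 VAS Discovery Under Latent Confounding

*Proof of Theorem 4.1.* The tests were counted in Section 4.

**Parts (a) and (c).** A set returned in Step 2 is a VAS by Lemmas 3.2 and 2.3. For Step 3, we show that every variable that LDP labels $\mathbf Z_1$ or $\mathbf Z_5$ lies in $\mathbf N_1$. Such a variable is selected in Step 6 of LDP in one of two ways.

First, it may belong to a pair with $V\perp V'$ and $V\not\perp V'\mid X$. Both members then depend marginally on $X$, since otherwise composition and weak union would give $V\perp V'\mid X$. So each admits the other to $\mathbf N_1$. Second, it may be marginally independent of a member of such a pair, which then admits it to $\mathbf N_1$. Lemma 2.3 now gives (a), and (c) holds by construction.

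**Part (b).** Let $(W,\mathbf S)$ be a certificate of depth at most $d$. If $X\notin\mathrm{An}(Y)$, we take $W=X$, as Lemma 2.3 allows. Let $\mathbf A=\mathrm{An}(\{X,Y,W\}\cup\mathbf S)$. Let $\mathbf D$ consist of the members of $\mathbf N$ that descend from an M-collider outside $\mathbf A$, and let $\mathbf T=\mathbf N\setminus\mathbf D$. Then
$$|\mathbf D|\le k,\qquad \mathbf N\cap\mathbf A\subseteq\mathbf T,\qquad \mathbf D\cap\mathrm{An}(\mathbf T\cup\{X,Y\})=\emptyset.\tag{3}$$
It suffices to find $W'\in\mathbf T\cup\{X\}$ such that $(W',\mathbf T\setminus\{W'\})$ satisfies (1), since Step 2 examines this pair.

*Choice of $W'$.* If $W=X$, let $W'=X$. Otherwise, let $\pi$ be a path from $W$ to $X$ that is active given $\mathbf S$. It lies in $\mathbf A$. Let $W'$ be its last node that belongs to $\mathbf N$ and is not a collider; $W$ itself qualifies. Then $W'\in\mathbf T\setminus\mathbf S$. The part of $\pi$ from $W'$ to $X$ is active given any set between $\mathbf S$ and $\mathbf N\setminus\{W'\}$. In both cases, $W'$ is relevant and $W'\not\perp X\mid\mathbf T$.

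*Separation from $Y$.* Suppose that a path $\rho$ from $W'$ to $Y$ is active given $(\mathbf T\cup\{X\})\setminus\{W'\}$. By (3), it avoids $\mathbf D$. It is therefore also active given $(\mathbf N\cup\{X\})\setminus\{W'\}$.

If $\rho$ lies in $\mathbf A$, prepend the part of $\pi$ from $W$ to $W'$, if any. The resulting walk from $W$ to $Y$ lies in $\mathbf A$ and has no non-collider in $\mathbf S\cup\{X\}$. By Fact 2.1, this contradicts (1).

Hence $\rho$ leaves $\mathbf A$. Every edge between $\mathbf A$ and its complement points away from $\mathbf A$, so $\rho$ has a collider $C\notin\mathbf A$. Since $\rho$ is active and $C\notin\mathrm{An}(X)$, the node $C$ has a descendant in $\mathbf T$. If $C$ had a hidden parent, it would be an M-collider and this descendant would be in $\mathbf D$.

The two neighbors of $C$ on $\rho$ are therefore observed. They lie in $\mathbf N_d$ by closedness, and hence in $\mathbf T\cup\{Y\}$. Neither is a collider, so they must be the endpoints $W'$ and $Y$. Now $Y\in\mathbf N_d$ implies $X\notin\mathrm{An}(Y)$, so $W'=X$. But $X\notin\mathbf N_d$, a contradiction. ∎

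### A.3 Instruments

**Lemma A.1.** *Let $\mathrm{An}(X)\subseteq\mathbf O$. If a path from a node of $\mathrm{An}(X)$ to $Y$ is active given a subset of $\mathrm{An}(X)$, then its last node in $\mathrm{An}(X)$ is an exit and is not a collider.*

*Proof.* The next edge points away from that node. All colliders on the path lie in $\mathrm{An}(X)$, so the remainder is directed toward $Y$. ∎

*Proof of Theorem 4.3.* Let $\mathbf S$ be a VAS whose members are all independent of $W$. Since $W\not\perp X$, we have $\mathbf S\subseteq\mathbf N_1$. There is a collider-free backdoor path, and it must contain some $V\in\mathbf S$. Then $V\not\perp X$ and $V\perp W$, so $W\in\mathbf N_1$.

Every node on a collider-free path from $W$ to $X$ depends on $W$. Such a path avoids $\mathbf S$, so $W\not\perp X\mid\mathbf S$.

Now delete the edges out of $X$. In the resulting graph, composition gives $W\perp\mathbf S\cup\{Y\}$, and weak union gives $W\perp Y\mid\mathbf S$. Validity of $\mathbf S$ gives $X\perp Y\mid\mathbf S$. The same two properties then yield $W\perp Y\mid\mathbf S\cup\{X\}$. This also holds in $\mathcal G$. Indeed, a path that is active given $\mathbf S\cup\{X\}$ uses no edge out of $X$, and neither does a shortest directed path from one of its colliders to $\mathbf S\cup\{X\}$. Thus $(W,\mathbf S)$ is a certificate of depth one.

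Finally, let $\mathrm{An}(X)\subseteq\mathbf O$, and let $\mathbf S$ consist of the exits other than $X$. The second node of a backdoor path lies in $\mathrm{An}(X)$, so $\mathbf S$ is a VAS by Lemma A.1. Suppose that $W\not\perp V$ for some $V\in\mathbf S$. A connecting path lies in $\mathrm{An}(\{W,V\})$ and so avoids $X$. Appending the directed path by which $V$ exits to $Y$ contradicts the definition of an instrument. ∎

When $\mathrm{An}(X)\subseteq\mathbf O$, these hypotheses also imply G1 and G2. Let $T$ be a parentless common ancestor of $W$ and $X$. The set $\mathbf S$ of exits other than $X$ is nonempty, and none of its members descends from $T$. If $T$ were the first gate $\Gamma$, all of $\mathrm{An}(X)$ would descend from $T$. So $T$ is a proper ancestor of $\Gamma$, which gives G1. Some parent of $\Gamma$ descends from $T$, which gives G2.

### A.4 Gates

Throughout this subsection, $\mathrm{An}(X)\subseteq\mathbf O$.

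**Lemma A.2.** *Let $V\in\mathrm{An}(X)\setminus\mathbf N_i$ and $W\in\mathbf O$. Then $W\not\perp V\mid\mathbf N_i$ if and only if $W$ is a descendant or a parent of some node in $\mathrm{An}(V)\setminus\mathbf N_i$.*

*Proof.* By closedness, no node of $\mathrm{An}(V)\setminus\mathbf N_i$ has a descendant in $\mathbf N_i$. Sufficiency then follows from Fact 2.1.

For necessity, let $W\ne V$. Follow an active path from $V$ against the arrows for as long as possible, ending at a node $T$. The nodes visited, other than $W$, lie in $\mathrm{An}(V)\setminus\mathbf N_i$. If $T=W$, then $W$ is a parent of one of them. Otherwise, the path continues along the arrows. It meets no collider, since $T$ has no descendant in $\mathbf N_i$. Thus $W\in\mathrm{De}(T)$. ∎

**Lemma A.3.** *Let $V\in\mathrm{An}(X)$.*

- *(i) If $\mathrm{Pa}(V)\subseteq\mathbf N_i$ and $V$ is not a gate of $X$, then $V\in\mathbf N_{i+1}$.*
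- *(ii) If a gate of $V$ lies in $\mathbf N_i$, then so does $V$. In particular, no gate of $X$ is ever screened.*

*Proof.* (i) Assume that $V\notin\mathbf N_i$. Some $W$ that is neither a parent nor a descendant of $V$ has a child in $\mathrm{De}(V)\cap\mathrm{An}(X)$. This child is outside $\mathbf N_i$, so $W\not\perp X\mid\mathbf N_i$ by Lemma A.2. Since $\mathrm{An}(V)\setminus\mathbf N_i=\{V\}$, the same lemma gives $W\perp V\mid\mathbf N_i$.

(ii) Let the gate $\Gamma$ lie in $\mathbf N_{j+1}\setminus\mathbf N_j$, so that $V\notin\mathbf N_j$. Each node of $\mathrm{An}(V)\setminus\mathbf N_j$ lies in $\mathrm{An}(\Gamma)\setminus\mathbf N_j$ or in $\mathrm{De}(\Gamma)\cap\mathrm{An}(V)$. The parents and descendants of the latter set lie in $\mathrm{Pa}(\Gamma)\cup\mathrm{De}(\Gamma)$. By Lemma A.2, $W\perp\Gamma\mid\mathbf N_j$ implies $W\perp V\mid\mathbf N_j$. So the variable that admits $\Gamma$ also admits $V$. ∎

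*Proof of Theorem 4.4.* Let $\Gamma$ be the first gate of the unexpanded core. Let $\mathbf K$ consist of the copies of its proper ancestors.

The first copy in a block is a gate of every copy in that block. By Lemma A.3(ii) and closedness, $\mathbf N_i\cap\mathrm{An}(X)$ is a union of blocks. If $\mathbf K\not\subseteq\mathbf N_i$, choose a block in $\mathbf K\setminus\mathbf N_i$ whose parent blocks all lie in $\mathbf N_i$. Its original node is not a gate of $X$. A copy of an edge that witnesses this shows that the first copy in the block is not a gate of $X$ either. By Lemma A.3(i), the block enters $\mathbf N_{i+1}$. Hence $\mathbf K\subseteq\mathbf N_h$.

By G2, there is a non-exit $W$ that is either $X$ or a copy of a parent of $\Gamma$. Let $\mathbf S=\mathbf K\setminus\{W\}$. There is a directed path from $W$ to $X$ that avoids $\mathbf S$, so $W\not\perp X\mid\mathbf S$. By G1, every exit lies in $(\mathbf S\cup\{X\})\setminus\{W\}$. Lemma A.1 then gives $W\perp Y\mid\mathbf S\cup\{X\}$. ∎

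## Appendix B: Proofs of Optimality

In each construction, we assign names to some covariates uniformly at random, and we fix the random choices of the procedure. A bound on the average probability of success then holds for at least one naming. For a test with conditioning set $\mathbf S$, let $\mathbf F$ be the union of $\mathbf S$ and the tested pair. All moral graphs are taken on $\mathrm{An}(\mathbf F)$.

The first lemma is a special case of the fact that invisible edges may be confounded (Zhang, 2008).

**Lemma B.1.** *Suppose that $X\to V$, that $\mathrm{Pa}(X)\subseteq\mathrm{Pa}(V)$, and that $V$ is $Y$ or a parent of $Y$. Then no sound procedure returns a set on this graph.*

*Proof.* Add a hidden parent $L$ of $X$ and $V$. No set of pretreatment covariates blocks the backdoor path through $L$ and $V$. In any moral graph containing $L$, its neighbors are $V$ and the original parents of $V$, or, if $V$ is absent, $X$ and the original parents of $X$. These already form a clique, and no other edge is added. By Fact 2.1, every test has the same answer in the two graphs. ∎

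### B.1 Dependence on Depth

*Proof of Theorem 6.1(a).* Let $r=p-2$. Take the complete DAG in the order
$$J_1,J_1',\dots,J_d,J_d',\ X,\ Y_0,\ \mathbf B,\qquad |\mathbf B|=r-2d,$$
and add $Y_0\to Y\leftarrow U$. Call this graph $\mathcal G_2$. Obtain $\mathcal G_1$ by deleting every edge $J_i\to J_i'$, and obtain $\mathcal G$ by also deleting $J_d\to Y_0$. Let $\mathbf J_i$ consist of the first $i$ pairs. We name the $r$ variables in $\mathbf J_d\cup\mathbf B$ at random.

In $\mathcal G$, the only gate of $X$ is $X$, so $\mathbf J_i\subseteq\mathbf N_i$ by Lemma A.3(i). The pair $(J_d,\mathbf J_d\setminus\{J_d\})$ is a certificate, so $\mathcal G$ has type $(d,0)$. The variable $U$ gives C1. For $d=1$, the instrument $J_1$ gives C2.

**Informative tests.** Call a test a *hit of level $i$* if $\mathbf F\cap(\mathbf J_d\cup\mathbf B)=\mathbf J_i$. We claim that $\mathcal G$ and $\mathcal G_2$ disagree only on hits, and that $\mathcal G$ and $\mathcal G_1$ disagree only on hits of level $d$.

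Suppose first that $\mathbf F\subseteq\mathbf J_d\cup\{U\}$. Then $\mathcal G$ and $\mathcal G_1$ agree. A disagreement with $\mathcal G_2$ requires a pair $J_i,J_i'$ to be independent. The conditioning set must then contain all their common parents and none of their common children, so the test is a hit.

Otherwise, $X\in\mathrm{An}(\mathbf F)$, and $\mathcal G_1$ and $\mathcal G_2$ have the same moral graph. That of $\mathcal G$ can lack only the edge between $J_d$ and $Y_0$, and only if $\mathbf F$ misses $\mathbf B$. If this changes the answer, a shortest connecting path uses that edge. The neighbors of $J_d$ form a clique, so $J_d$ is a tested variable. Every other member of $\mathbf J_d$ must be in $\mathbf S$, or it would provide a detour. The test is therefore a hit of level $d$, which proves the claim.

The answers in $\mathcal G_2$ do not depend on the naming, by Fact 2.1. Lemma B.1 applies to $\mathcal G_1$ with $V=Y_0$. So a sound procedure must make a hit of level $d$ before returning a set on $\mathcal G$.

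**Counting.** Call a hit a *record* if its level exceeds that of all earlier hits. A successful run of at most $q$ tests has $j$ records, whose level increments $s_1,\dots,s_j$ sum to $d$. Suppose that we know these increments, the times of the records, and the order of the $2s_\ell$ new names in each record. We can then replay the run, since every hit involves only variables with known roles and every other test is answered as in $\mathcal G_2$. This recovers the ordered list of names in $\mathbf J_d$. The number of successful lists is thus at most
$$\sum_{(s_1,\dots,s_j)}\binom qj\prod_{\ell=1}^j(2s_\ell)!,$$
where the sum runs over the $2^{d-1}$ compositions of $d$.

Since $2s_\ell\le r/4$, we have $(2s_\ell)!\le 2(r/4)^{2s_\ell-2}=(32/r^2)(r/4)^{2s_\ell}$. There are $r!/(r-2d)!\ge(r/2)^{2d}$ equally likely lists. The probability of success is therefore at most
$$2^{d-1}4^{-d}\max_j\frac{(32q/r^2)^j}{j!}\le2^{-d-1}e^{32q/r^2}.$$
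This reaches $1/2$ only if $q\ge dr^2(\ln2)/32$. ∎

### B.2 Dependence on M-Variables

*Proof of Theorem 6.1(b).* Take $W\to X\to Y\leftarrow U$. Add a set $\mathbf Q$ of $p-k-2$ common parents of $X$ and $Y$. Add $k$ structures $X\leftarrow L_i\to B_i\leftarrow L_i'\to Y$, with $L_i$ and $L_i'$ hidden. We name the $p-1$ covariates other than $U$ at random.

These covariates are pairwise independent and all depend on $X$, while $U\perp X$. So $\mathbf N_d=\mathbf Z$ for all $d\ge1$. The pair $(W,\mathbf Q)$ is a certificate, and only the $B_i$ can be M-variables. The graph has type $(d,k)$ and satisfies C1 and C2.

Let $\mathcal G_0$ have $X\to Y\leftarrow U$, with all other covariates as common parents of $X$ and $Y$. Lemma B.1 applies to $\mathcal G_0$ with $V=Y$. We compare moral graphs.

- If $X,Y\notin\mathbf F$, the tested pair is independent in both graphs.
- If $X\in\mathbf F$ and $Y\notin\mathbf F$, then $U$ is isolated in both. Any other tested pair is adjacent or joined through hidden nodes in both.
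- If $Y\in\mathbf F$, every pair is dependent in $\mathcal G_0$. In the true graph, every pair except $\{W,Y\}$ and $\{W,U\}$ is adjacent or joined through hidden nodes. These two pairs are joined through any member of $\mathbf Q\setminus\mathbf S$, and through $L_i$ and $L_i'$ whenever $B_i\in\mathbf S$.

The answers can therefore differ only if $\mathbf S\setminus\{X,Y,U\}=\mathbf Q$. For each of the first $q$ tests made on $\mathcal G_0$, this has probability at most $1/\binom{p-1}{k+1}$. If it never occurs, the procedure cannot return a set within $q$ tests. A union bound finishes the proof. ∎

### B.3 The Dichotomy

*Proof of Lemma 6.2.* Let $\Gamma$ be the first gate, and expand the core with blocks of size $m$. Let $\mathbf P$ consist of the copies of the parents of $\Gamma$. Let $\mathbf R$ consist of the copies of the covariates that descend from $\Gamma$.

**Construction.** If G1 fails, add a node $Y_0\to Y$, and redirect to $Y_0$ every edge from $\mathbf R\cup\{X\}$ to $Y$. If G1 holds, then G2 fails, so $\mathbf P\cup\{X\}\subseteq\mathrm{Pa}(Y)$; in this case set $Y_0=X$.

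In both cases, add $U\to Y$. Add a complete DAG $\mathbf B$ on $m$ new nodes, each a child of every node in $\mathbf P\cup\mathbf R\cup\{X,Y_0\}$. The resulting graph $\mathcal G$ has the required core and size, and satisfies C1. We name $\mathbf R\cup\mathbf B$ at random.

Let $\mathbf C=\mathbf R\cup\mathbf B\cup\{X,Y_0\}$. Because $\Gamma$ is a gate, every edge entering $\mathbf C$ starts in $\mathbf P$. The only edge leaving $\mathbf C$ is $Y_0\to Y$. All of $\mathbf C$ descends from the first copy of $\Gamma$ (from $X$, if $\Gamma=X$), whose parents are $\mathbf P$.

Obtain $\mathcal G_0$ by making $\mathbf C$ a complete DAG, with $X$ first and the rest ordered by name, and adding all edges from $\mathbf P$ to $\mathbf C$. This graph does not depend on the naming. Lemma B.1 applies to it, with $V=Y_0$ if G1 fails and $V=Y$ otherwise.

**Informative tests.** Call $\mathbf S$ *lucky* if it misses $\mathbf B$ and contains an entire block of $\mathbf R$. We claim that $\mathcal G$ and $\mathcal G_0$ agree on every test whose conditioning set is not lucky.

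If $\mathbf F$ misses $\mathbf C\cup\{Y\}$, the two moral graphs are equal. Otherwise, both contain $\mathbf P$ as a clique, and they differ only inside $\mathbf C\cup\mathbf P$. Call a node of $(\mathbf C\cup\mathbf P)\setminus\mathbf S$ a *terminal* if it is in $\mathbf P$, or is a tested variable, or is $Y_0$ and $Y\in\mathbf F$. On a path that joins the tested pair and avoids $\mathbf S$, each maximal segment inside $\mathbf C\cup\mathbf P$ begins and ends at a terminal. It therefore suffices to show that, in both moral graphs, all terminals are connected by paths avoiding $\mathbf S$.

In $\mathcal G_0$, the terminals are pairwise adjacent. In $\mathcal G$, there are three cases.

1. *$\mathbf F$ meets $\mathbf B$.* The last member of $\mathbf F\cap\mathbf B$ and its parents form a clique that contains all terminals.
2. *$\mathbf F$ misses $\mathbf B$, and $\Gamma=X$.* Then $\mathbf R=\emptyset$ and $Y_0=X$, so the terminals lie in the clique $\mathbf P\cup\{X\}$.
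3. *$\mathbf F$ misses $\mathbf B$, and $\Gamma\ne X$.* Since $\mathbf S$ is not lucky, each block of $\mathbf R$ has an earliest copy outside $\mathbf S$, which we call its representative. Let $\Gamma^\circ$ represent $\Gamma$. Every terminal in $\mathbf C$ is reached from $\Gamma^\circ$ by a directed path whose other nodes are representatives. For a copy of $\Gamma$, this path has length zero or one. For $Y_0\ne X$, lift a directed path of the core from $\Gamma$ to an exit that violates G1, and append the edge into $Y_0$. For any other terminal, lift a directed path from $\Gamma$ to its original node. These paths lie in $\mathrm{An}(\mathbf F)$ and avoid $\mathbf S$. If there is at least one, the terminals in $\mathbf P$ are adjacent to $\Gamma^\circ$. If there is none, all terminals lie in the clique $\mathbf P$.

This proves the claim.

**Counting.** Fix $\mathbf S$ and a block of $\mathbf R$. Condition on the $2m$ names that this block and $\mathbf B$ receive together. At most one of the $\binom{2m}{m}$ equally likely splits puts the block inside $\mathbf S$ and $\mathbf B$ outside it. So $\mathbf S$ is lucky with probability at most $h/\binom{2m}{m}$. The procedure can return a set on $\mathcal G$ within $q$ tests only if one of its first $q$ conditioning sets on $\mathcal G_0$ is lucky. A union bound finishes the proof. ∎

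*Proof of Theorem 6.3.* Without hidden nodes, there are no M-variables. In case (a), each core is an expansion of itself, so Theorem 4.4 gives type $(p,0)$. If all cores are expansions of cores in $\mathfrak H$ with at most $h\ge1$ covariates, it gives type $(h,0)$. Theorem 4.1 yields both bounds.

In case (b), fix a core in $\mathfrak H$ that violates G1 or G2, and let $h$ be its number of covariates. Apply Lemma 6.2 with $m=\lfloor(p-2)/(h+1)\rfloor$, adding isolated covariates to reach exactly $p$. The resulting core lies in $\mathfrak H$. Success with probability $1/2$ requires $2qh\ge\binom{2m}{m}\ge2^m$, so $q\ge2^{\Omega(p)}$. ∎
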